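# Global stabilization of analytic dynamical systems with few noncontracting directions from polynomially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the cost of learning to stabilize an unknown nonlinear system from arbitrary initial states in a known compact invariant set. We consider discrete-time systems with observed states and $p$ bounded inputs that are uniformly analytic, contract in all but $r$ directions at every state, and have a control-Lyapunov function with Lipschitz constant $\gamma$. Refitting a model only at mispredicted samples stabilizes every such system along one trajectory with at most $Q\gamma^{O(r+p)}$ stored samples, where $Q$ is a covering number at a fixed resolution. If one unknown subspace captures the noncontracting directions, then $Q$ can be dropped and the bound is independent of the state dimension. For this class, with suitable fixed regularity constants and large $\gamma$, the optimal worst-case control cost is $\gamma^{\Theta(r+p)}$, and $\gamma^{\Omega(r+p)}$ samples are necessary even if each reveals an exact Jacobian. If analyticity is replaced by bounds on finitely many derivatives, then $\exp(\Omega(\log^2\gamma))$ samples are necessary already for $r=p=1$.

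## 1 Introduction

Many high-dimensional systems are unstable in only a few directions. Werner and Peherstorfer [1] showed that this can make stabilization much cheaper than identification: given the left eigenspace of the $r$ unstable eigenvalues, which they estimate from gradient samples, $r$ suitable observations of the linearized system determine a stabilizing controller. Their guarantee is local. It does not cover a flow that is already shedding vortices or a reactor that has settled on a limit cycle. They suggest manifolds of unstable dynamics as a possible route to such strongly nonlinear regimes. This raises the question whether the number of unstable directions still governs the data requirements far from the steady state.

Related guarantees based on data informativity [2], unstable subspaces [3, 4], and adaptive sampling [5] concern linear systems or neighborhoods of steady states. Nonlocal guarantees rest on other measures of complexity. These include the size of a given parameter set [6], the information gain of given features [7], the eluder dimension of a model class [8], and the covering number of the state space at the required accuracy [9]. For general analytic models, these measures grow with the state dimension. Covering only the reachable states does not give a polynomial bound either, because a system remembers its inputs. Even a stable linear delay line can reach $\exp(c\log^2(1/\varepsilon))$ states that are $\varepsilon$ apart; see Section 4.3.

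We answer the question for analytic discrete-time systems on a known compact invariant set. Here $r$ bounds the number of directions in which the Jacobian fails to contract, $p$ is the number of inputs, and $\gamma$ bounds both the size of the invariant set and the Lipschitz constant of an unknown control-Lyapunov function. There are three results.

1. One trajectory suffices for global stabilization, with at most $Q\gamma^{C(r+p)}$ stored samples and a total control cost of the same form (Theorem 1). No resets, gradients, or manifolds are used, and small relative disturbances are allowed. The covering number $Q$ is taken at a resolution independent of $\gamma$. It can be dropped if the system contracts modulo a fixed unknown subspace.
2. The exponent is optimal up to a constant factor for large $\gamma$ and suitable fixed regularity constants. The lower bound on the number of samples holds for randomized methods that may query exact Jacobians at arbitrary states (Theorem 2).
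3. With bounds on only finitely many derivatives, no polynomial bound holds, even for $r=p=1$ (Theorem 3).

Thus the state dimension can still be removed in the strongly nonlinear regime, but the worst-case dependence on $r$ becomes exponential, whether or not manifolds are used. The results concern data and control cost. We do not claim computational efficiency and do not optimize constants.

## 2 Preliminaries

### 2.1 Stabilizing nonlinear processes on invariant sets

Let $\mathcal X\subset\mathbb R^N$ and $\mathcal U\subset\mathbb R^p$ be compact sets of states and inputs. Write $z=(x,u)$ for points of $\mathcal Z=\mathcal X\times\mathcal U$. The steady state is shifted to $0\in\mathcal Z$. Norms are Euclidean, and $D\ge2$ satisfies $\|z\|\le D$ on $\mathcal Z$. We assume that $2^p$ balls of radius one cover $\mathcal U$.

Fix $L\ge1$, $0<\rho\le1$, and $\gamma\ge D$. Let $\mathcal Z_\rho$ be the open $\rho$-neighborhood of $\mathcal Z$ in $\mathbb C^{N+p}$. A model $g$ with $g(\mathcal Z)\subset\mathcal X$ and $g(0)=0$ is called *admissible* if it has the following two properties.

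**(A1)** The map $g$ is holomorphic on $\mathcal Z_\rho$, is real at real arguments, and satisfies $\|g'(z)\|\le L$ on $\mathcal Z_\rho$.

**(A2)** There are a $\gamma$-Lipschitz function $V\colon\mathcal X\to[0,\infty)$ with $V(0)=0$ and a feedback $\kappa\colon\mathcal X\to\mathcal U$ such that
$$V\big(g(x,\kappa(x))\big)\le V(x)-\|(x,\kappa(x))\|,\qquad x\in\mathcal X. \tag{1}$$

The feedback may be discontinuous. The next proposition, a converse Lyapunov result of a standard kind (cf. [10]), shows that (A2) only quantifies stabilizability.

**Proposition 1.** *Let $g$ satisfy (A1), $g(\mathcal Z)\subset\mathcal X$, and $g(0)=0$. Assume that $0$ is interior to $\mathcal U$, that the linearization at $0$ is stabilizable, and that every state in $\mathcal X$ can be steered arbitrarily close to $0$. Then (A2) holds for some $\gamma$.*

*Proof.* Let $K$ stabilize the linearization, so that the closed-loop matrix is a contraction in some norm. By continuity of $g'$, there are $\eta>0$ and $C_0\ge1$ with the following tracking property. If a trajectory satisfies $\|z_t\|\le\eta$ for all $t$, and $x_0'\in\mathcal X$ is within $\eta$ of $x_0$, then the inputs $u_t+K(x_t'-x_t)$ lie in $\mathcal U$ and give $\sum_t\|z_t'-z_t\|\le C_0\|x_0'-x_0\|$.

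Let $V(x)$ be the minimum of $\sum_t\|z_t\|$ over trajectories from $x$. It is attained by compactness of $\mathcal U^{\mathbb N}$ and lower semicontinuity. Tracking the zero trajectory gives $V(x)\le C_0\|x\|$ for $\|x\|\le\eta$. Steerability, continuity, and compactness then show that $V$ is bounded.

Every optimal trajectory therefore reaches $\|x\|\le\eta/C_0$ within a uniformly bounded time, after which its remaining cost is at most $\eta$. From a nearby initial state $x'$, copy its inputs until that time and track it afterwards. This gives $V(x')\le V(x)+C\|x-x'\|$ whenever $\|x-x'\|$ is below a uniform threshold. Since $V$ is bounded, it is Lipschitz. The first input of an optimal sequence defines $\kappa$. ∎

### 2.2 Noncontracting directions

The true system is an admissible model $f$ with one further property.

**(A3)** There are $r\ge1$ and $0<\theta<1$ such that, for every $z\in\mathcal Z$, at most $r$ singular values of $\partial_x f(z)$ exceed $\theta$.

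The corresponding directions may vary with $z$. For some statements, we additionally assume that one subspace serves for all states.

**(A4)** There is a matrix $W$ with at most $r$ orthonormal columns such that, for all $x,x'\in\mathcal X$ and $u\in\mathcal U$,
$$\|f(x,u)-f(x',u)\|\le\theta\|x-x'\|+L\|W^{\mathsf T}(x-x')\|.$$

A linear map with $r$ unstable eigenvalues satisfies both conditions in suitable coordinates, with $W$ spanning the left unstable eigenspace used in [1]. For nonlinear systems, (A4) is a form of the determining-modes property of dissipative equations [11].

### 2.3 Problem formulation

We observe the states of the process
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad t=0,1,\dots, \tag{2}$$
where $x_0\in\mathcal X$ is arbitrary and the disturbances $d_t$ keep the state in $\mathcal X$. The sets $\mathcal X,\mathcal U$ and the constants $L,\rho,\theta,\gamma$ are known. The map $f$, its function $V$ and feedback $\kappa$, the number $r$, and the matrix $W$ are unknown. We seek inputs, computed from past observations, for which the total cost
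$$J=\sum_{t\ge0}\|z_t\|$$
is small. Finite cost implies convergence to the steady state, and $J$ bounds the number of steps with $\|x_t\|\ge1$. If $f$ is known and $d_t=0$, then (1) gives $J\le\gamma^2$.

Throughout, $m=r+p$.

## 3 Inferring globally stabilizing controllers from one trajectory

We first show that all states after a short transient lie close to polynomially many holomorphic charts with logarithmically many parameters. We then show that models fitted to earlier data can fail only polynomially often on each chart.

In this section, $C$ denotes constants that depend only on $L,\rho,\theta$. Set
$$\theta_1=\frac{1+\theta}2,\quad \lambda=\frac{3+\theta}4,\quad R=2^{24},\quad \delta=\frac{\rho(1-\theta)}{16LR},\quad \delta'=\frac{(1-\theta_1)\delta}{L+2}.$$
Note that $\theta<\theta_1\le\lambda^2<\lambda<1$.

### 3.1 Parametrizing states by their noncontracting dynamics

The following lemma combines the covering argument for dimensions of attractors [11, 12] with analytic charts along orbits, in the spirit of Yomdin [13].

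**Lemma 1.** *Assume (A1) and (A3). Consider a trajectory of (2) with $\|d_t\|\le\delta'$ whose states are covered by $Q$ balls of radius $\delta$. For every $n\ge1$, there is a family of at most $QC^{mn}$ holomorphic maps $\Phi\colon\Omega_\Phi\to\mathcal Z_\rho$, real at real arguments, with the following properties. Each $\Omega_\Phi$ is a product of open complex balls centered at zero, of total dimension at most $m(n+1)$. For every $t\ge n$, there are a map $\Phi$ in the family and a real $\xi\in R^{-1}\Omega_\Phi$ with*
$$\|z_t-\Phi(\xi)\|\le\theta_1^n\delta+\sum_{j=1}^n\theta_1^{j-1}\|d_{t-j}\|. \tag{3}$$

All coverings in the proof have a fixed resolution. The high accuracy in (3) comes from the continuous parameter $\xi$.

*Proof.* For $z^\circ\in\mathcal Z$, the Schwarz lemma gives
$$\|f'(z)-f'(z^\circ)\|\le 2L\|z-z^\circ\|/\rho,\qquad\|z-z^\circ\|<\rho. \tag{4}$$
By (A3), there is an orthogonal projection $P$ of rank at most $r$ with $\|(I-P)\partial_xf(z^\circ)\|\le\theta$. On the complex ball of radius $4R\delta$ about $z^\circ$, it follows that
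$$\|(I-P)(f(x,u)-f(x',u'))\|\le\theta_1\|x-x'\|+L\|u-u'\|. \tag{5}$$

*Reference sequences.* We build sequences $\hat z_i=(\hat x_i,\hat u_i)$ for $0\le i\le n$. All nets below approximate with error less than $\delta'$. Let $\hat x_0$ be one of the $Q$ centers. Given $\hat x_i$, choose $\hat u_i$ from a net of $\mathcal U$. Discard the sequence if $\hat z_i$ is farther than $2\delta$ from $\mathcal Z$. Otherwise, fix $z_i^\circ\in\mathcal Z$ within $2\delta$ of $\hat z_i$, and let $P_i$ be its projection. For $i<n$, set
$$\hat x_{i+1}=f(\hat z_i)+b_i,$$
where $b_i$ is chosen from a net of the ball of radius $3L\delta$ in the range of $P_i$. Each step has at most $C^m$ choices, so there are at most $QC^{mn}$ sequences.

*Charts.* For one sequence, let $\xi$ collect vectors $\xi_0^u,\dots,\xi_n^u\in\mathbb C^p$ and, for $i<n$, vectors $\xi_i^x$ in the complex range of $P_i$. All have norm less than $R\delta'$. Define $y_0=\hat x_0$,
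$$y_{i+1}=\hat x_{i+1}+(I-P_i)\big(f(y_i,\hat u_i+\xi_i^u)-f(\hat z_i)\big)+\xi_i^x, \tag{6}$$
and $\Phi(\xi)=(y_n,\hat u_n+\xi_n^u)$. If $\|y_i-\hat x_i\|\le R\delta$, then $(y_i,\hat u_i+\xi_i^u)$ is within $4R\delta$ of $z_i^\circ$, and (5) gives
$$\|y_{i+1}-\hat x_{i+1}\|\le\theta_1R\delta+(L+1)R\delta'\le R\delta.$$
By induction, $\Phi$ is well defined and holomorphic with values in $\mathcal Z_\rho$.

*Approximation.* Relabel the times $t-n,\dots,t$ as $0,\dots,n$, and choose $\hat x_0$ within $\delta$ of $x_0$. Suppose $\|x_i-\hat x_i\|\le\delta$. Choose $\hat u_i$ such that $\xi_i^u=u_i-\hat u_i$ has norm less than $\delta'$. Then $\|z_i-\hat z_i\|\le2\delta$, so the sequence is not discarded.

For $i<n$, we have $\|x_{i+1}-f(\hat z_i)\|\le3L\delta$. Hence we can choose $b_i$ such that $\xi_i^x=P_i(x_{i+1}-\hat x_{i+1})$ has norm less than $\delta'$. Then
$$x_{i+1}=\hat x_{i+1}+(I-P_i)\big(f(z_i)-f(\hat z_i)+d_i\big)+\xi_i^x.$$
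By (5), $\|x_{i+1}-\hat x_{i+1}\|\le\theta_1\delta+(L+2)\delta'=\delta$, which continues the induction. Subtracting (6) gives $\|x_{i+1}-y_{i+1}\|\le\theta_1\|x_i-y_i\|+\|d_i\|$, and (3) follows. ∎

One can always take $Q$ to be the covering number of $\mathcal X$. Under (A4), there is a bound independent of $N$, even if $\mathcal X$ is a full ball.

**Lemma 2.** *Assume (A1) and (A4). The states of every trajectory of (2) with $\|d_t\|\le(1-\theta)\delta/12$ are covered by at most $D^{Cm}$ balls of radius $\delta$.*

*Proof.* Let $\eta=(1-\theta)/(6L)$. Consider a set of times whose states have diameter at most $\Delta$, where $\Delta\ge\delta$. Split it into at most $C^m$ classes on which $W^{\mathsf T}x_t$ varies by at most $\eta\Delta$ and $u_t$ by at most $\eta\delta$. The successor states of one class have diameter at most
$$\theta\Delta+L\eta\Delta+L\eta\delta+(1-\theta)\delta/6\le\theta_1\Delta.$$
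Start with all times and $\Delta=2D$. After $n_0\le C\log D$ rounds, at most $C^{mn_0}$ sets of diameter at most $\delta$ cover all states with $t\ge n_0$. The earlier states need $n_0$ more balls. ∎

### 3.2 Counting prediction errors of polynomials

The next lemma bounds a variant of the eluder dimension [8]. A direct volume argument would require the ratio of new to old errors to exceed the dimension of the polynomial space. The tolerated disturbances would then depend on $m$. We avoid this by first taking entrywise powers, a device known from rank bounds for perturbed identity matrices [14].

**Lemma 3.** *Let $1\le k\le\nu$ and $0<b\le M$. Let $q_1,\dots,q_T$ be real polynomials of degree at most $k$ on $\mathbb R^\nu$, and let $\xi_1,\dots,\xi_T\in\mathbb R^\nu$ satisfy*
$$|q_t(\xi_s)|\le M\ \text{ for all } s,t,\qquad |q_t(\xi_s)|\le b\ \text{ for } s<t,\qquad |q_t(\xi_t)|\ge8^kb.$$
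*Then $T\le\nu\,8^\nu\log_2(M/b)$.*

*Proof.* Let $j=\lceil\nu/k\rceil$, so that $j\le\nu\le jk\le2\nu$. The vectors $v^t=(q_t(\xi_s)^j)_{s=1}^T$ span a space $\mathcal V\subset\mathbb R^T$ of dimension
$$E\le\binom{\nu+jk}{\nu}\le2^{\nu+jk}\le\min\{8^\nu,4^{jk}\}.$$
For $1\le t\le T+1$, define the symmetric convex bodies
$$\mathcal K_t=\{v\in\mathcal V:\ \|v\|_\infty\le M^j,\ |v_s|\le b^j\text{ for }s<t\}.$$
The body $\mathcal K_t$ contains the double cone with apexes $\pm v^t$ over its central section $\{v_t=0\}$. By Brunn's theorem, no parallel section has larger volume than the central one. Comparing the slab $\mathcal K_{t+1}$ with the double cone gives
$$\frac{\operatorname{vol}\mathcal K_{t+1}}{\operatorname{vol}\mathcal K_t}\le\frac{Eb^j}{|v^t_t|}\le\frac{4^{jk}}{8^{jk}}\le\frac12.$$
Since $\mathcal K_{T+1}\supset(b/M)^j\mathcal K_1$, we obtain $T\le Ej\log_2(M/b)$. ∎

### 3.3 Controller inference from nonlinear data

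Algorithm 1 applies the feedback of a model that is consistent with the stored data, a principle also used in [6]. It stores a sample only if the prediction error is large relative to the recent size of the trajectory.

> **Algorithm 1: Controller inference from mispredicted samples**
>
> **Input:** Sets $\mathcal X,\mathcal U$, constants $L,\rho,\theta,\gamma$, tolerance $\varepsilon$.
>
> 1. Set $S=\emptyset$ and $w_{-1}=0$. Choose an admissible model $g$ with $V,\kappa$ as in (1). Repeat Steps 2 and 3 for $t=0,1,\dots$
> 2. Apply $u_t=\kappa(x_t)$, observe $x_{t+1}$, and set $w_t=\max\{\|z_t\|,\lambda w_{t-1}\}$.
> 3. If $\|x_{t+1}-g(z_t)\|>\varepsilon w_t$, add $t$ to $S$ and replace $(g,V,\kappa)$ by any admissible choice with $\|x_{s+1}-g(z_s)\|\le\varepsilon^2w_s$ for all $s\in S$.

The fitted models need not satisfy (A3) or (A4). The number of stored samples nevertheless adapts to the value of $r$ of the true system.

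**Theorem 1.** *There are $c_0,C>0$, depending only on $L,\rho,\theta$, such that the following holds with $\varepsilon=c_0/\gamma$. Let $f$ be admissible and satisfy (A3). Apply Algorithm 1 to (2) from any $x_0\in\mathcal X$, with disturbances $\|d_t\|\le\varepsilon^2\|z_t\|$. If $Q$ balls of radius $\delta$ cover the resulting states, then*
$$|S|\le Q\,\gamma^{C(r+p)}\qquad\text{and}\qquad J\le2\gamma^2(|S|+1).$$
*The state converges to $0$, and $\sup_t\|z_t\|\to0$ as $x_0\to0$. If (A4) also holds, then the bounds hold with $Q$ replaced by $1$.*

In particular, the feedback changes only finitely often, although the state converges exactly. The tolerance for disturbances shows that the result does not rely on analytic continuation from exact data.

*Proof.* Step 3 is always feasible because $f$ is a valid choice. We impose finitely many smallness conditions on $c_0$. The first are that $c_0\le(1-\lambda)/2$, that $2\gamma+2L\le1/\varepsilon$, and that $\|d_t\|\le c_0^2$ is small enough for Lemmas 1 and 2. The constants in the error estimates below do not depend on $c_0$. We repeatedly use
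$$\|z_{t-j}\|\le\lambda^{-j}w_t. \tag{7}$$

*Error functions.* For $t\in S$, let $g_t$ be the model that mispredicted $x_{t+1}$. Note that $w_t>0$, since no error occurs at $z_t=0$. Let $\varphi_t$ be the component of $g_t-f$ along the unit vector in the direction of $g_t(z_t)-f(z_t)$. This scalar function is holomorphic on $\mathcal Z_\rho$, with $\varphi_t(0)=0$, $\|\varphi_t'\|\le2L$, and $|\varphi_t|\le2D+2L\le1/\varepsilon$. Step 3 gives
$$\varphi_t(z_t)\ge\varepsilon w_t/2,\qquad|\varphi_t(z_s)|\le2\varepsilon^2w_s\quad\text{for }s\in S,\ s<t. \tag{8}$$

Set $\ell=\log_2(1/\varepsilon)$ and $k=\lceil\ell/4\rceil$. Let $n$ be the least integer with $(\theta_1/\lambda)^n\le\varepsilon^5$, and let $\nu=\max\{k,m(n+1)\}$. Then $n\le C\ell$ and $\nu\le Cm\ell$.

We will split the times $t\ge n$ in $S$ into groups. For each group, we find real polynomials $q_t$ of degree at most $k$ and points $\xi_t\in\mathbb R^\nu$ with
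$$|q_t(\xi_s)|\le2\varepsilon^{-4},\qquad|q_t(\xi_s)|\le C_1\varepsilon^2\ \ (s<t),\qquad q_t(\xi_t)\ge\varepsilon/8, \tag{9}$$
where $C_1\ge1$ depends only on $L,\rho,\theta$.

*Times with $w_t>\varepsilon^3$.* Group these times by their chart $\Phi$ from Lemma 1 and by the power of two $\omega$ with $\omega/2<w_t\le\omega$. There are at most $(4\ell+2)QC^{mn}$ groups. In one group, (3) and (7) give parameters $\xi_t\in R^{-1}\Omega_\Phi$ with
$$\|z_t-\Phi(\xi_t)\|\le\varepsilon^5+\varepsilon^2w_t\sum_{j\ge1}\theta_1^{j-1}\lambda^{-j}\le C\varepsilon^2\omega.$$
By (3), this distance is also at most $2\delta<\rho$, so the segment between the two points lies in $\mathcal Z_\rho$.

Let $q_t$ be the Taylor polynomial of degree $k$ of $\varphi_t\circ\Phi/\omega$ at zero. This function is bounded by $\varepsilon^{-4}$. Cauchy's estimate on the disc $\{\zeta\xi_s:|\zeta|<R\}$ bounds the remainder at $\xi_s$ by $\varepsilon^{-4}R^{-k}\le\varepsilon^2$. Hence
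$$|q_t(\xi_s)-\varphi_t(z_s)/\omega|\le C\varepsilon^2$$
for all $s,t$ in the group. With (8), this proves (9) for small $c_0$.

*Times with $w_t\le\varepsilon^3$.* These form one group. Every admissible $g$ satisfies
$$\|g(z)-g'(0)z\|\le C\gamma\|z\|^2,\qquad z\in\mathcal Z. \tag{10}$$
For $\|z\|<\rho$, this follows from (4) applied to $g$. Otherwise, it follows from $\|g(z)\|\le\gamma$.

Let $P$ be the projection from (5) at $z^\circ=0$, and let $A_0=(I-P)\partial_xf(0)$. Then $\|A_0\|\le\theta$ and
$$x_{t+1}=A_0x_t+\big[Px_{t+1}+(I-P)\partial_uf(0)u_t\big]+e_t,$$
where $\|e_t\|\le\varepsilon^2\|z_t\|+C\gamma\|z_t\|^2$. The bracket lies in a fixed space of dimension at most $m$. Iterating $n$ times gives a fixed space $\mathcal E$ of dimension at most $mn$ with
$$\operatorname{dist}(x_t,\mathcal E)\le(\theta/\lambda)^nw_t+\sum_{j\ge1}\theta^{j-1}\big(\varepsilon^2\lambda^{-j}w_t+C\gamma\lambda^{-2j}w_t^2\big)\le C\varepsilon^2w_t.$$
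Here we used (7), $\theta<\lambda^2$, and $\gamma w_t\le\varepsilon^2$.

Let $\xi_t$ be the orthogonal projection of $z_t/w_t$ onto $\mathcal E\times\mathbb R^p$, and let $q_t$ be the restriction of the linear form $\varphi_t'(0)$ to this space. Then $|q_t(\xi_s)|\le2L$, and (10) gives $|q_t(\xi_s)-\varphi_t(z_s)/w_s|\le C\varepsilon^2$. Again (8) implies (9).

*Number of samples.* Since $8^k\le8\varepsilon^{-3/4}$, we have $8^kC_1\varepsilon^2\le\varepsilon/8$ for small $c_0$. Lemma 3 therefore applies to every finite subset of a group. It gives
$$|S|\le n+\big(1+(4\ell+2)QC^{mn}\big)\,\nu\,8^\nu(6\ell+1)\le Q\,2^{Cm\ell}.$$
Now fix $c_0$. Since $2^\ell=\gamma/c_0$ and $\gamma\ge2$, the bound on $|S|$ follows after enlarging $C$. Under (A4), Lemma 2 allows $Q\le\gamma^{Cm}$, which is absorbed in the same way.

*Cost.* Split the times $0,\dots,\tau$ into intervals $[a,b]$ between model updates. For $a\le t<b$, the prediction error is at most $\varepsilon w_t$, so
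$$V(x_{t+1})\le V(x_t)-\|z_t\|+c_0w_t.$$
At the last time, (1) gives $\|z_b\|\le V(x_b)$. Summing over all intervals yields
$$\sum_{t\le\tau}\|z_t\|\le\gamma\sum_a\|x_a\|+c_0\sum_{t\le\tau}w_t,$$
where $a$ runs over their left endpoints. Since $\sum_{t\le\tau}w_t\le(1-\lambda)^{-1}\sum_{t\le\tau}\|z_t\|$, we obtain
$$\sum_{t\le\tau}\|z_t\|\le2\gamma\sum_a\|x_a\|\le2\gamma^2(|S|+1). \tag{11}$$
This bounds $J$ and proves convergence.

Finally, (A1) and $\|f\|\le\gamma$ on $\mathcal Z$ give $\|x_{t+1}\|\le C\gamma\|z_t\|$. By the first inequality in (11), each model update increases $\sum_a\|x_a\|$ by at most a factor $C\gamma^2$. Thus $J\le(C\gamma^2)^{|S|+1}\|x_0\|$. The number $|S|$ is bounded uniformly in $x_0$ because $\mathcal X$ is compact, which proves the remaining claim. ∎

## 4 Limits of learning from state and gradient samples

For the lower bounds, we allow more informative data. There are no disturbances. A *method* may be adaptive and randomized, and it may interleave steps of the process with simulator queries at arbitrary points of $\mathcal Z$. Each step or query at $z$ counts as one *sample* and returns $f(z)$ and the full Jacobian $f'(z)$. This includes the adjoint evaluations of [1].

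### 4.1 Systems with a hidden exit

We construct systems with a spurious trapping region that can be left only through a suitable input history. Let $\mathcal Y$ be compact, and let $f_0\colon\mathcal Y\times\mathcal U\to\mathcal Y$ satisfy $f_0(0,0)=0$ and be $L_0$-Lipschitz in the state, where $L_0\ge2$. Fix an integer $h\ge1$, a number $0<a\le1/16$, and $\beta=a/(8h)$. For a $1$-Lipschitz function $G\colon\mathcal Y\to[-\beta,2a]$, consider
$$y^+=f_0(y,u),\qquad s^+=s\Big(1-\frac{(1-s)^2}8+\beta-G(y)\Big) \tag{12}$$
with state $x=(y,s)\in\mathcal X=\mathcal Y\times[0,2]$.

**Lemma 4.** *The set $\mathcal X$ is invariant under (12). If $s\ge1$ and $G(y)\le\beta$, then $s^+\ge1$. Assume further that, from every $y_0\in\mathcal Y$,*

*(i) some inputs give $y_h=0$ and $\sum_{t<h}\|(y_t,u_t)\|\le L_0^h\|y_0\|$, and*

*(ii) some inputs give $G(y_{h-1})\ge a-\beta$.*

*Then (12) satisfies (A2) for every $\gamma\ge10D(L_0+4)^{2h}/a$.*

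*Proof.* The function $s-s(1-s)^2/8$ increases on $[0,2]$, fixes $1$, and maps $2$ to $7/4$. The factor multiplying $s$ in (12) is positive, and $4\beta\le1/4$. This proves the first two claims.

Set $\Lambda_1=L_0^h$, $\Lambda_2=8D\Lambda_1/a$, and $V_0(y,s)=\Lambda_1\|y\|+\Lambda_2s$. We claim that every $x_0$ admits inputs with
$$\sum_{t<h}\|z_t\|+V_0(x_h)\le V_0(x_0). \tag{13}$$
If $s_0\le1/2$, use the inputs from (i). Then $s_{t+1}\le63s_t/64$, so $\sum_{t<h}s_t\le64(s_0-s_h)$, and (13) follows. If $s_0>1/2$, use the inputs from (ii). Then
$$s_h\le s_0e^{2h\beta-a}\le s_0-a/4.$$
The resulting decrease of $\Lambda_2s$ is at least $2D\Lambda_1\ge hD+\Lambda_1D$, which again gives (13).

Now define
$$V(x_0)=\min_{0\le j<h}\ \min_{u_0,\dots,u_{j-1}}\Big(\sum_{t<j}\|z_t\|+V_0(x_j)\Big).$$
Then $V\ge0$ and $V(0)=0$. If a minimizer has $j\ge1$, its first input satisfies (1). Otherwise, the first input in (13) does. The map (12) is $(L_0+4)$-Lipschitz in the state, so $V$ has Lipschitz constant at most $(h+\Lambda_1+\Lambda_2)(L_0+4)^h\le\gamma$. ∎

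### 4.2 Optimality of the exponent

**Theorem 2.** *There are absolute constants $L,\rho,c,C>0$ such that the following holds with $\theta=1/2$. For all $r,p\ge1$ and $\gamma\ge C^{r+p}$, there are a dimension $N$, sets $\mathcal X,\mathcal U$ as in Section 2.1, and an initial state with this property. For every method, there is an admissible $f$ satisfying (A3) and (A4) such that, with probability at least $1/2$, the process has $\|x_t\|\ge1$ throughout the first $\gamma^{c(r+p)}$ samples.*

The system in the proof records about $r+p$ bits per step in a contracting memory. The exit corresponds to one memory content. We conceal it from gradient samples with a spiked Gaussian tensor [15], following the use of spiked matrices for query lower bounds in [16].

*Proof.* All constants in this proof are absolute. Let $\bar r=\lceil r/2\rceil$ and $\bar m=\bar r+p-1\ge m/3$. Fix a large integer $n\ge m$, and set $h=n+\bar r$ and $H=2^{\bar mn}$. Let $\mathcal U=[-1,1]\times\{0,1\}^{p-1}$, and write $u^1,\dots,u^p$ for the components of $u$.

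*The known part.* Let $\mathrm e(\alpha)=(\cos\alpha,\sin\alpha)$. The state $y$ consists of circle points $\mathrm e(\alpha_1),\dots,\mathrm e(\alpha_{\bar r-1})$ and memory blocks $\mu_j\in(\mathbb R^{2^{\bar m}})^{\otimes j}$ with $\|\mu_j\|\le4^{-j}$, for $1\le j\le n$. Put $\alpha_0=2\alpha_{\bar r-1}+\pi u^1$, or $\alpha_0=\pi u^1$ if $\bar r=1$. Define the unit vector
$$\psi=\mathrm e(\alpha_0)\otimes\dots\otimes\mathrm e(\alpha_{\bar r-1})\otimes\mathrm e(\pi u^2/2)\otimes\dots\otimes\mathrm e(\pi u^p/2).$$
The map $f_0$ is given by
$$\alpha_i^+=2\alpha_{i-1},\qquad\mu_1^+=\psi/4,\qquad\mu_j^+=\psi\otimes\mu_{j-1}/4.$$
It has a steady state with zero angles and inputs, which we take as the origin of the $y$-coordinates. Then $D\le C\sqrt m$. The partial derivatives of $\psi$ with respect to its $\bar m$ angles are orthonormal, so $f_0$ is Lipschitz in $(y,u)$ with an absolute constant.

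The input $u^1$ can give $\alpha_0$ any value modulo $2\pi$. Choosing $\alpha_0=0$ requires only $|u^1|\le\|y\|$. With the other inputs zero, this brings $y$ to the steady state within $h$ steps. Thus condition (i) of Lemma 4 holds with an absolute $L_0$.

*A random memory content.* At the times $0,\dots,h-2$, prescribe independent uniform angles $\alpha_0(t)$ and independent uniform bits $u^2,\dots,u^p$. For $t\ge\bar r-1$, we have $\alpha_i(t)=2^i\alpha_0(t-i)$. Hence $\mu_n=4^{-n}v$ at time $h-1$, where the random unit vector $v\in\mathbb R^H$ does not depend on the initial state. We claim that
$$\mathbb E\,vv^{\mathsf T}=I/H. \tag{14}$$
After reordering, $v$ is a tensor product of independent factors. Each bit contributes a factor with second moment $I/2$. Each uniform angle $\alpha$ contributes $\bigotimes_{i\in\mathcal I}\mathrm e(2^i\alpha)$ for some index set $\mathcal I$. In a fixed unitary basis, its entries are
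$$2^{-|\mathcal I|/2}\exp\Big(\mathrm i\,\alpha\sum_{i\in\mathcal I}\pm2^i\Big).$$
Different sign patterns have different frequencies, which proves (14).

*The unknown part.* Let $\Xi\in(\mathbb R^H)^{\otimes4}$ be independent of $v$, with independent standard normal entries. With probability at least $0.99$, its norm as a multilinear form is at most $C_2\sqrt H$; see [17]. Call such $\Xi$ *good*. Set
$$\sigma=\frac1{8hC_2\sqrt H},\qquad \mathcal T=v^{\otimes4}+\sigma\Xi,\qquad G(y)=\langle\mathcal T,\mu_n^{\otimes4}\rangle,\qquad a=4^{-4n}.$$
For good $\Xi$, the Gaussian part of $G$ has modulus at most $\beta$. Hence $-\beta\le G\le2a$, and condition (ii) holds by steering $\mu_n$ to $4^{-n}v$. Moreover, $G$ is $1/8$-Lipschitz.

By Lemma 4, the system (12) satisfies (A2) whenever $\gamma\ge2^{C_3n}$. We choose $n=\lfloor\log_2\gamma/C_3\rfloor$. If $\gamma\ge C^m$ with $C$ large enough, then $n$ exceeds $m$ and any required absolute constant.

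Changing only the memory changes the next state by at most $1/4+2/8=1/2$ times as much. There are $2\bar r-1\le r$ other coordinates. This proves (A3) and (A4).

For (A1), extend the formulas near the circles by replacing $\zeta\in\mathbb C^2$ with $\zeta/\sqrt{\zeta^{\mathsf T}\zeta}=\mathrm e(\alpha)$. Fix a small absolute $\rho$. On the ball of radius $2\rho$ about $z^\circ\in\mathcal Z$, the vector of complex angles differs from its value at $z^\circ$ by at most $C\|z-z^\circ\|$. Since
$$\|\mathrm e(\alpha)\|^2=\cosh(2\operatorname{Im}\alpha)\le\exp\big(2(\operatorname{Im}\alpha)^2\big),$$
the norm of $\psi$ is bounded there by an absolute constant. So are $|G|$ and $\|f(z)-f(z^\circ)\|$. Cauchy's estimate gives (A1) with an absolute $L$.

*Information in the samples.* Start at $y=0$, $s=1$, and consider the first $\lfloor\sqrt H\rfloor$ samples. We terminate the method if the state leaves $\mathcal X$, which requires that $\Xi$ is not good.

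Let $\mathcal V_i$ be the span of the blocks $\mu_n$ of the first $i$ sample points. Let $\Pi_i$ be the orthogonal projection onto the sum of $\mathcal V_i\otimes\mathcal V_i\otimes\mathcal V_i\otimes\mathbb R^H$ and its three other factor arrangements. Then $\Pi_i\mathcal T$ determines $G$ and its gradient at these points, and therefore the first $i$ answers. The projections onto the four summands commute, so
$$\|\Pi_iv^{\otimes4}\|^2\le4\|P_{\mathcal V_i}v\|^6, \tag{15}$$
where $P_{\mathcal V_i}$ is the orthogonal projection onto $\mathcal V_i$.

Take $\Pi_1\mathcal T,\Pi_2\mathcal T,\dots$ as the transcript. Stop it just before the first sample with $\|P_{\mathcal V_i}v\|^2>100/\sqrt H$. Let $\mathcal A$ be the event that no such stop occurs and all states of the process have $1\le s\le2$. We compare the actual law $\mathbb P_1$ with the law $\mathbb P_0$ under which $\mathcal T=\sigma\Xi$.

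Under $\mathbb P_0$, the spaces $\mathcal V_i$ are independent of $v$. By (14) and Markov's inequality, a stop has probability at most $0.01$. For good $\Xi$, we have $|G|\le\beta$, so Lemma 4 keeps $s$ in $[1,2]$. Thus $\mathbb P_0(\mathcal A)\ge0.98$.

Now condition on $v$ and on the random seed of the method. Given the past, the increment $(\Pi_i-\Pi_{i-1})\mathcal T$ is Gaussian with covariance $\sigma^2(\Pi_i-\Pi_{i-1})$ under both laws. The means differ by $(\Pi_i-\Pi_{i-1})v^{\otimes4}$. By the chain rule and (15), the relative entropy of the stopped transcripts is at most
$$\frac{4(100/\sqrt H)^3}{2\sigma^2}\le\frac{Ch^2}{\sqrt H}\le Cn^22^{-n/2}.$$
For large $n$, Pinsker's inequality gives $\mathbb P_1(\mathcal A)\ge0.97$. Hence $\mathcal A$ occurs together with a good $\Xi$ with probability at least $0.96$. Some fixed $v$ and good $\Xi$ therefore give the required system. Finally, $\lfloor\sqrt H\rfloor\ge\gamma^{cm}$. ∎

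Theorems 1 and 2 together determine the price of not knowing the system.

**Corollary 1.** *Fix $L,\rho,\theta$ as in Theorem 2, and let $d_t=0$. For given $N,\mathcal X,\mathcal U$, consider the smallest worst-case expected cost of a causal controller, over all initial states and all admissible systems satisfying (A3) and (A4). Let $J^*$ be the supremum of this cost over $N,\mathcal X,\mathcal U$ as in Section 2.1. There are absolute constants $c,C>0$ such that, for $\gamma\ge C^{r+p}$,*
$$\tfrac12\gamma^{c(r+p)}\le J^*\le\gamma^{C(r+p)}.$$

For $\mathcal U=[-1,1]^p$, the input nets in Lemmas 1 and 2 have at most $(C\sqrt p)^p$ points. The upper bounds then hold with $r+p\log(2p)$ in place of $r+p$, and the lower bound is unchanged.

### 4.3 Systems with finitely many bounded derivatives

For the local stabilization result underlying [1], continuous differentiability would suffice. For global stabilization, analyticity changes the order of the sample complexity.

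**Theorem 3.** *Let $r=p=1$, $\mathcal U=[-1,1]$, and $\theta=1/2$, with suitable absolute $L,\rho$. Fix an integer $k\ge1$. Replace (A1) by the condition that $f$ is infinitely differentiable on the real $\rho$-neighborhood of $\mathcal Z$, with derivatives of orders $1,\dots,k$ bounded by $L$ in operator norm. Then there is $c_k>0$ such that, for all sufficiently large $\gamma$, the conclusion of Theorem 2 holds for the first $\exp(c_k\log^2\gamma)$ samples.*

*Proof.* Let $\mathcal Y=\prod_{j=1}^n[-4^{-j},4^{-j}]$, and let $f_0$ be the delay line whose coordinates obey $y_1^+=u/4$ and $y_j^+=y_{j-1}/4$. Take $h=n+1$ and $L_0=2$. Zero inputs give condition (i) of Lemma 4. Every point of $\mathcal Y$ can be reached from every state in $n$ steps.

The grid $\mathcal Y\cap4^{-n}\mathbb Z^n$ has at least $2^{n(n-1)}$ points. Fix a smooth $\chi\colon\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/2,\infty)$. For a grid point $v$, set
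$$G_v(y)=a\,\chi\big(4^{2n+1}\|y-v\|^2\big),\qquad a=4^{-(k+1)n}.$$
These functions have disjoint supports and satisfy condition (ii). Their derivatives up to order $k$ are bounded by $C_k4^{-n}$. For large $n$, the system (12) therefore has the required derivative bounds and satisfies (A3) and (A4), with $s$ as the only noncontracting coordinate. Lemma 4 gives (A2) for $n=\lfloor\log_2\gamma/C_k'\rfloor$.

Run the method from $y=0$, $s=1$ on the system with $G=0$. Then $s_t\ge1$ at all times. The first $2^{n(n-1)-1}$ sample points meet at most half of the supports. For uniformly random $v$, the run on the system with $G_v$ is therefore identical, including all Jacobians, with probability at least $1/2$. Some fixed $v$ has the same property. ∎

## 5 Conclusions

For analytic systems that contract modulo an unknown $r$-dimensional subspace, learning to stabilize from any state of a compact invariant set has worst-case cost $\gamma^{\Theta(r+p)}$ in the sense of Corollary 1, independently of the state dimension. If the noncontracting directions vary with the state, the upper bound gains only a covering factor at a fixed resolution. The dimension reduction behind context-aware controller inference therefore extends beyond neighborhoods of steady states, and it does not require computing the unstable directions. The lower bounds show that gradient samples cannot remove the exponential dependence on $r+p$, and that finitely many derivative bounds cannot replace analyticity.

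Several questions remain open. Algorithm 1 requires fitting a model together with a control-Lyapunov function, and we give no efficient procedure for this step. The analysis assumes full state observations and disturbances that vanish at the steady state. Finally, the hard systems in Section 4 are built to retain their input histories. Equations with stronger smoothing, whose reachable sets have rapidly decaying Kolmogorov widths [18], may admit much smaller sample complexities.
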